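# How Far Can Stochastic Label Aggregation Be Improved? Tight Bounds for Pairwise Loss under Independent Label Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label aggregation lets a single-objective ranker serve $k$ objectives by merging the $k$ labels of each product into one. Carmel et al. showed that copying the labels of a random objective for each query is Pareto optimal in expectation. However, with equal weights and i.i.d. labels, this rule has $k$ times the variance of the weighted sum of the losses. We determine how much of this factor can be recovered. We consider the pairwise misordering loss, and rules that see the labels of one query with $n\ge3$ products and return one unweighted label per product. Suppose that two models differ by one swap per query, the labels are nearly uniform, and one model is slightly better on every objective. To find that model, the best rule needs $\Theta(\sqrt{k\min\{n,k\}})$ times as many queries as the weighted loss if labels have at least three grades, and $\Theta(\sqrt k)$ times as many if they are binary. Both rates are attained by explicit rules that keep the Pareto guarantee. Among rules with this guarantee, and for $n\ge k$, the stochastic rule has optimal variance up to a constant on every independent label distribution in which three fixed grades have probabilities bounded away from zero. It is exactly optimal, for every $n$ and $k$, if the labels are uniform on at least three grades and the rule must apply a common random function to each product's labels.

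**CCS CONCEPTS:** Information systems → Learning to rank.

**KEYWORDS:** multi-objective ranking, label aggregation, sample complexity, lower bounds

## 1 INTRODUCTION

A product search engine is judged by several signals, such as relevance, purchases and ratings, while standard learning-to-rank tools accept one label per product. Label aggregation closes this gap in the data. The labels are merged before training, and the learning algorithm is left unchanged.

Carmel, Haramaty, Lazerson and Lewin-Eytan [3] introduced *stochastic label aggregation*. For each query it selects objective $i$ with probability $\alpha_i$ and uses the labels of that objective. Averaged over these choices, the training cost equals the $\alpha$-weighted sum of the individual costs. Its minimizers therefore lie on the Pareto frontier of mixed models, which deterministic aggregation may fail to cover.

This guarantee does not address the amount of data required. With $k$ equally weighted objectives and i.i.d. labels, the weighted loss averages $k$ independent observations, whereas the stochastic rule keeps one. A rule that reads all the labels might cancel their disagreements before producing its output.

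In this work we determine how much can be cancelled. For the pairwise misordering loss, the answer depends on the number of grades $g$ and on the number of products per query $n$. Table 1 gives the answer for *safe* rules, namely those that keep the Pareto guarantee.

**Table 1: Variance of a one-swap comparison relative to the weighted loss (independent uniform labels, equal weights, $n\ge3$)**

| Setting | Stochastic rule | Best safe rule | Result |
|---|---|---|---|
| $g=2$ | $k$ | $2k\binom{2k}{k}4^{-k}\sim2\sqrt{k/\pi}$ | Proposition 2 |
| $g\ge3$, pointwise rules | $k$ | exactly $k$ | Theorem 1 |
| $g\ge3$, general rules | $k$ | $\Theta(\sqrt{k\min\{n,k\}})$ | Theorem 2 |

Thus a third grade changes the problem. With binary labels a factor of order $\sqrt k$ can be saved. With three grades only a constant can be saved, unless objectives outnumber products.

The lower bound in the last row extends to arbitrary weights and to independent, non-identical labels that keep probability on three grades. We also show that giving up safety does not help. For a two-model selection problem with nearly uniform labels, the rates $\sqrt k$ and $\sqrt{k\min\{n,k\}}$ are the optimal sample overheads among all rules (Theorem 3).

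Throughout, a rule sees only the labels of a single query and returns one unweighted label vector. Rules that use features, instance weights or several copies of a query are outside our scope.

## 2 RELATED WORK

The closest work is that of Carmel et al. [3], whose theory concerns the cost averaged over the random label choices. Their separation from deterministic aggregation uses the loss studied here. They also observe experimentally that coarse labels hurt deterministic aggregation. Mahapatra et al. [8] report that their version of the stochastic rule is usually dominated by the weighted loss, although the expected costs agree.

Lukasik et al. [7] compare the Bayes-optimal scorers of loss aggregation and label aggregation for binary labels. They show that summing the labels is Pareto optimal when a misordered pair is charged the difference of its sums. The threshold rule below is a randomized, unweighted form of that objective. Our contribution in the binary case is its statistical optimality.

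In binary classification with several annotators, Wei et al. [12] compare separate and aggregated labels. Cheng, Asi and Duchi [4] show that majority vote over $k$ annotators loses a factor of order $\sqrt k$ in a Gaussian logistic model, and prove lower bounds for estimators that receive majority labels. Our bounds optimize over the aggregation rule itself. The additional factor $\sqrt{\min\{n,k\}}$ is specific to ranking, as it arises from the transitivity of the output. We are not aware of earlier bounds of this kind.

We borrow several ideas from social choice and combinatorics. Proposition 1 is a version of Harsanyi's aggregation theorem [6]. Quantitative versions of Arrow's theorem [9] also lead from transitivity to dictatorship, but assume independence of irrelevant alternatives, which we do not impose on the realized labels. Spencer [11] and de la Vega [5] studied how well an order can agree with a tournament. Alon [1] showed that every tournament is realized by a distribution over orders with margin of order $1/\sqrt n$, and that this is tight. The same scale appears here, and we use the dyadic decomposition of [5]. Our lower bound must in addition handle $k$ objectives with arbitrary weights and scale with the number of untied pairs. Our construction uses the complex Riesz product of Salem and Zygmund [10].

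## 3 LABEL AGGREGATION RULES

### 3.1 Background

#### 3.1.1 Labels and Losses.

A query has $n\ge3$ products and a label table $X=(\ell_1,\dots,\ell_k)$, where $\ell_i\in G^n$ and $G=\{0,\dots,g-1\}$. A model assigns a strict ranking to each query. For $y\in\mathbb R^n$ and antisymmetric matrices $A,B$, write
$$S(y)_{ab}=\operatorname{sgn}(y(a)-y(b)),\qquad \langle A,B\rangle=\sum_{a<b}A_{ab}B_{ab}.$$

The loss $\mathrm{Loss}(y,M)$ counts the pairs with $y(a)>y(b)$ in which $M$ ranks $b$ above $a$. The cost is the average loss over the training queries. For two models,
$$\mathrm{Loss}(y,M')-\mathrm{Loss}(y,M)=\langle S(y),D\rangle,$$
where $D$ is half the difference of their sign matrices. If $M$ places $a$ immediately above $b$ and $M'$ swaps them, this difference is $S(y)_{ab}$.

Let $u(y)$ be the number of unordered pairs that are untied in $y$. If $m$ products lie outside a largest tie class, every product is untied with at least $m$ others. Hence
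$$u(y)\ge nm/2.\tag{1}$$

For a probability vector $\alpha$, the *weighted loss* is $\sum_i\alpha_i\mathrm{Loss}(\ell_i,M)$. Its differences are $\langle W,D\rangle$, where
$$W=\sum_i\alpha_iS(\ell_i).$$

#### 3.1.2 Rules.

A *rule* is a randomized map from $X$ to $y\in\mathbb R^n$, applied independently to each query. It is *pointwise* if it draws a function $f:G^k\to\mathbb R$ independently of $X$ and sets $y(a)=f(\ell_1(a),\dots,\ell_k(a))$. The linear, lexicographic and stochastic rules in [3] are all pointwise.

### 3.2 Threshold Aggregation

For binary labels, draw one uniform $t\in[0,1]$ per query and set
$$y(a)=\mathbf 1\Big[\sum_i\alpha_i\ell_i(a)>t\Big].$$
Since $S(\ell_i)_{ab}=\ell_i(a)-\ell_i(b)$, we have
$$\mathbb E[S(y)\mid X]=W,\qquad \Pr[y(a)\ne y(b)\mid X]=|W_{ab}|.\tag{2}$$

### 3.3 Circular Aggregation

The second rule works for any number of grades. Its basic form computes
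$$v_a=\frac1n\sum_bW_{ab},\qquad R_{ab}=W_{ab}-v_a,\qquad \rho=\max_a\Big(\sum_bR_{ab}^2\Big)^{1/2},$$
together with $\Delta=\max v-\min v$ and $Q=\Delta/2+2\sqrt e\,\rho$. If $Q>1$, it uses stochastic aggregation. Otherwise it takes one of three actions.

1. With probability $\Delta/2$, draw $t$ uniformly from $[\min v,\max v]$ and set $y(a)=\mathbf 1[v_a>t]$.
2. With probability $2\sqrt e\,\rho$, draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$. Then independently draw signs $\eta_a$ with conditional means
$$z_a=e^{-1/2}\operatorname{Im}\prod_b\big(1+\mathrm i\,R_{ab}\epsilon_b/\rho\big).$$
Place product $a$ at the corner $(\epsilon_a,\eta_a)$ of a square. Number the corners $0,1,2,3$ counterclockwise from a uniformly random corner, and use these numbers as labels.
3. With the remaining probability, give all products the same label.

The second action is well defined, because $|z_a|\le e^{-1/2}\prod_b(1+R_{ab}^2/\rho^2)^{1/2}\le1$.

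To define the full rule, sort the weights so that $\alpha_1\ge\alpha_2\ge\cdots$. For each $i\le\min\{n,k\}$, return $\ell_i$ with probability $\alpha_i$. With the remaining probability, apply the basic form to the other objectives, with their weights renormalized. This takes $O(n^2k)$ arithmetic operations.

## 4 THEORETICAL ANALYSIS

### 4.1 Solution Concept

#### 4.1.1 Safe Rules.

As in [3], a mixed model is a distribution over models, and its costs are the expected costs. We call a rule *safe* if, for every finite training sample and every finite model family, no minimizer of the expected aggregated cost is strictly beaten on all objectives by a mixed model. The following proposition identifies these rules.

**Proposition 1.** *A rule is safe if and only if there are a probability vector $\alpha$ and a scale $c\in(0,1]$ such that, for every table $X$,*
$$\mathbb E[S(y)\mid X]=cW.\tag{3}$$

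*Proof.* See Appendix A.1. □

#### 4.1.2 Noise.

All safe rules with weights $\alpha$ have the same minimizers in expectation, so we compare them by their variance. For a distribution of $X$, define the *noise* and the *untied fraction* of a rule by
$$V=\binom n2^{-1}\sum_{a<b}\frac{\operatorname{Var}S(y)_{ab}}{c^2},\qquad \nu=\binom n2^{-1}\mathbb E\,u(y).$$
Thus $V/N$ is the average squared error in estimating the weighted cost of a swap from $N$ queries.

If all labels are i.i.d., then $V=\nu/c^2$. We say that the labels are *uniform* if $X$ is uniform on $G^{n\times k}$. In that case the stochastic rule has $V=1-1/g$, and the corresponding variance for the weighted loss is $(1-1/g)\|\alpha\|_2^2$.

### 4.2 Binary Labels

**Proposition 2.** *Let $g=2$. For every distribution of $X$, threshold aggregation minimizes $V$ among safe rules with weights $\alpha$. For uniform labels and equal weights its noise is $\binom{2k}{k}4^{-k}$.*

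*Proof.* By (3), $\mathbb E[S(y)_{ab}^2\mid X]\ge c|W_{ab}|$. Since $c\le1$,
$$\operatorname{Var}S(y)_{ab}/c^2\ge\mathbb E|W_{ab}|-(\mathbb EW_{ab})^2.$$
By (2), threshold aggregation attains equality. For uniform labels and equal weights, $kW_{ab}+k$ is binomial with parameters $2k$ and $1/2$. Its mean absolute deviation is $k\binom{2k}{k}4^{-k}$. □

For two objectives this lowers the noise from $1/2$ to $3/8$.

### 4.3 Graded Labels

A small example shows why a third grade obstructs cancellation. Let each objective independently label three products by $(2,0,1)$ or $(1,2,0)$, with equal probabilities. All objectives prefer the first product to the third, so a safe rule separates them with probability at least $c$. Whenever it does, it also separates the second product from one of them. Both pairs containing the second product have mean zero, so one of them has $\operatorname{Var}S(y)_{ab}/c^2\ge1/2$. For the weighted loss, each has variance $\|\alpha\|_2^2$.

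This example relies on correlations between products. We now quantify the obstruction when all labels are independent.

#### 4.3.1 Exact Optimality of Stochastic Aggregation.

**Theorem 1.** *Let the labels be uniform and let $g\ge3$. For every $k$ and $\alpha$, every safe pointwise rule has $V\ge1-1/g$, which is the noise of stochastic aggregation. Every safe rule, pointwise or not, satisfies*
$$V\ge(1-1/g)(1-\varepsilon)\big(1-g^ke^{-\varepsilon^2n/(2g^k)}\big)\qquad\text{for all }\varepsilon\in(0,1).$$

*Proof.* For $x\in G^k$, let $x^+$ be obtained by adding one modulo $g$ to every coordinate. We claim that for every $f:G^k\to\mathbb R$, every $t\in\mathbb R$ and uniform $x$,
$$\mathbb E_x\operatorname{sgn}(f(x^+)-f(x))\le\frac{g-2}{g-1}\Pr_x[f(x)\ne t].\tag{4}$$

The map $x\mapsto x^+$ partitions $G^k$ into cycles of length $g$. Consider a cycle on which $j$ values of $f$ differ from $t$. It suffices to bound its number of ascents minus descents by $j(g-2)/(g-1)$.

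- If $j=0$, the difference is zero.
- If $j=g$, then $f$ is constant on the cycle or has a descent. The difference is at most $g-2$.
- If $1\le j\le g-1$, consider a maximal run of $j'$ values different from $t$. It spans $j'+1$ steps, at least one of which is a descent, so it contributes at most $j'-1$. The total is at most $j-1\le j(g-2)/(g-1)$.

This proves (4).

Let $f$ be the random function of a safe pointwise rule. By (3), the left side of (4) has expectation
$$c\sum_i\alpha_i\,\mathbb E_x\operatorname{sgn}(x_i^+-x_i)=c(g-2)/g.$$
Choose $t$ to be a most frequent value of $f$. For independent uniform $x,x'$, we then have $\Pr[f(x)\ne f(x')]\ge\Pr[f(x)\ne t]$. Hence $\nu\ge c(1-1/g)$, and $V=\nu/c^2\ge1-1/g$.

For a general rule, condition on a table in which every $x\in G^k$ is the label vector of at least $(1-\varepsilon)n/g^k$ products. By Chernoff's bound, such tables have probability at least $1-g^ke^{-\varepsilon^2n/(2g^k)}$. For each $x$, choose one of its products $a(x)$ uniformly and independently of $y$, and put $f(x)=y(a(x))$. The left side of (4) again has expectation $c(g-2)/g$.

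Let $t$ be the label of a largest tie class of $y$, with $m$ products outside it. Averaged over the choice of representatives, and using (1),
$$\Pr_x[f(x)\ne t]\le\frac m{(1-\varepsilon)n}\le\frac{u(y)}{(1-\varepsilon)\binom n2}.$$
Thus $\mathbb E[u(y)\mid X]\ge c(1-\varepsilon)(1-1/g)\binom n2$ on these tables. Averaging over $X$ and dividing by $c^2\binom n2$ completes the proof. □

#### 4.3.2 Lists of Any Length.

For rules that are not pointwise, Theorem 1 requires lists exponentially long in $k$. Up to constant factors, the transition occurs already at $n\approx k$. For decreasing weights, define
$$\kappa=\sum_{i\le n}\alpha_i+\sqrt n\Big(\sum_{i>n}\alpha_i^2\Big)^{1/2}.$$
If $n\ge k$, then $\kappa=1$. For equal weights, $\kappa$ lies between $\sqrt{\min\{n,k\}/k}$ and $\sqrt2$ times this value.

We call a distribution of $X$ *$p$-noisy*, for $p>0$, if its $nk$ labels are independent and the law of each label is at least $p(\omega_0+\omega_1+\omega_2)$. Here $\omega_0,\omega_1,\omega_2$ are fixed distributions on $G$, and the support of each lies strictly below the support of the next. For example, it is enough that every label takes each of the grades $0,1,2$ with probability at least $p$. Uniform labels are $1/5$-noisy for every $g\ge3$, as is seen by using three blocks of $\lfloor g/3\rfloor$ grades.

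The key step is a test matrix that correlates with $W$, while no label vector can correlate with it without separating many pairs.

**Lemma 1.** *For every $p$-noisy distribution and every $\alpha$, there is an antisymmetric matrix $H=H(X)$ such that:*

1. *$|\langle S(y),H\rangle|\le840\,u(y)$ for all $X$ and all $y\in\mathbb R^n$;*
2. *$\mathbb E\langle W,H\rangle\ge\frac{p^2\kappa}{24}\binom n2$;*
3. *$|H_{ab}|\le8\sqrt{k\min\{n,k\}}$ for all $a,b$.*

*Proof.* See Appendix A.2. □

**Theorem 2.** *(a) For every $p$-noisy distribution, every safe rule with weights $\alpha$ has $V\ge p^4\kappa/2240$.*

*(b) Circular aggregation is safe, with weights $\alpha$ and scale $c=1$. If all labels are i.i.d., it has $V=\nu\le7\kappa$.*

*Proof.* By (3) and Lemma 1,
$$840\,\nu\binom n2\ge\mathbb E\langle S(y),H\rangle=c\,\mathbb E\langle W,H\rangle\ge\frac{cp^2\kappa}{24}\binom n2.$$

It remains to pass from $\nu$ to $V$. The law of each label is a mixture that gives weight $3p$ to $(\omega_0+\omega_1+\omega_2)/3$. Two labels both come from this component with probability $9p^2$, and their comparison then has mean zero. Hence $|\mathbb ES(y)_{ab}|\le|\mathbb EW_{ab}|\le1-9p^2$. Also $|\mathbb ES(y)_{ab}|\le\Pr[y(a)\ne y(b)]$. Multiplying these bounds gives
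$$\operatorname{Var}S(y)_{ab}\ge9p^2\Pr[y(a)\ne y(b)].$$
Therefore $V\ge9p^2\nu/c^2\ge p^4\kappa/2240$. Part (b) is proved in Appendix A.3. □

Stochastic aggregation always has $V\le1$. For fixed $p$ and $n\ge k$, it is therefore within a constant factor of every safe rule on every $p$-noisy distribution. This includes rules designed with knowledge of the distribution.

### 4.4 Rules That Need Not Be Safe

A rule could accept some bias in exchange for lower variance. We now show that this does not improve the rates.

Consider two models $M,M'$. On each query they agree, except that $M$ places some product $a$ immediately above some product $b$, and $M'$ swaps them. The pair $(a,b)$ is determined by the features, so the rule does not see it. A *$\gamma$-task* is a distribution of $(X,a,b)$ with two properties:

- It is within total variation distance $1/k$ of the uniform distribution on tables and ordered pairs of distinct products.
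- $\mathbb ES(\ell_i)_{ab}\ge\gamma$ for every $i$. That is, $M$ is better by at least $\gamma$ on every objective.

The learner receives $N$ independent queries and selects the model with the lower training cost, breaking ties by a fair coin. A method *succeeds* if it selects $M$ with probability at least $2/3$ on every $\gamma$-task.

**Theorem 3.** *Let $0<\gamma\le1/(5000k^2)$. Put $r=1/\sqrt k$ if $g=2$, and $r=\sqrt{\min\{n,k\}/k}$ if $g\ge3$. The least $N$ for which some rule succeeds is $\Theta(r/\gamma^2)$. The least $N$ for which the equally weighted loss succeeds is $\Theta(1/(k\gamma^2))$. All constants are absolute, and the rule may depend on $n,k,g,\gamma$ and $N$.*

*Proof.* We use equal weights and write $Z=S(y)_{ab}$.

*Upper bounds.* Proposition 2 and Theorem 2(b) give a safe rule with $c=1$ and $\nu\le10r$ under uniform labels. On any $\gamma$-task it has $\mathbb EZ\ge\gamma$ and $\mathbb EZ^2\le10r+1/k\le11r$. By Chebyshev's inequality it succeeds when $N\ge33r/\gamma^2$. Similarly $\mathbb EW_{ab}^2\le2/k$, so the weighted loss succeeds when $N\ge6/(k\gamma^2)$.

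*A testing bound.* If the loss difference on a query is symmetric about zero, the learner selects $M$ with probability $1/2$. By Pinsker's inequality, success therefore requires $N\chi^2\ge1/18$, where $\chi^2$ is the chi-square divergence of one observation from any such symmetric law.

Let $w=\Pr[Z\ne0]$, which must be positive. The divergence of $Z$ from the symmetric law with the same $w$ is $(\mathbb EZ)^2/w$. Hence a successful rule satisfies, on every $\gamma$-task,
$$N(\mathbb EZ)^2\ge w/18.\tag{5}$$

*Lower bound for rules.* Fix a successful rule, and let $\nu$ be its untied fraction under uniform labels. We give one task that is hard when $\nu$ is large and another that is hard when $\nu$ is small.

In the first task, $(a,b)$ is uniform. With probability $\gamma$, all objectives give $a$ grade $1$ and all other products grade $0$. Otherwise the table is uniform. This is a $\gamma$-task with $|\mathbb EZ|\le\gamma$ and $w\ge\nu/2$. By (5),
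$$N\gamma^2\ge\nu/36.\tag{6}$$

For the second task, take $H$ from Lemma 1 for uniform labels if $g\ge3$, and take $H_{ab}=\operatorname{sgn}W_{ab}$ if $g=2$. Since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$, in both cases
$$|\langle S(y),H\rangle|\le840\,u(y),\qquad h:=\binom n2^{-1}\mathbb E\langle W,H\rangle\ge\frac r{600},\qquad |H_{ab}|\le8kr.$$
Average $H$ over all permutations of the objectives. This preserves the three bounds and makes $\mathbb E\langle S(\ell_i),H\rangle=h\binom n2$ for every $i$.

Give $(X,a,b)$ the density $1+(\gamma/h)H_{ab}(X)$ relative to the uniform distribution. This density has mean one by antisymmetry, and it differs from one by at most $4800k\gamma\le1/k$. Every objective has margin exactly $\gamma$, so we have a $\gamma$-task. Antisymmetry also gives $w=\nu$, while
$$|\mathbb EZ|\le840\,\nu\gamma/h\le504000\,\nu\gamma/r.$$
By (5),
$$N\gamma^2\ge\frac{r^2}{18\cdot504000^2\,\nu}.\tag{7}$$
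Multiplying (6) and (7) eliminates $\nu$ and yields $N\gamma^2=\Omega(r)$.

*Lower bound for the weighted loss.* The density $1+\frac{\gamma}{1-1/g}\sum_iS(\ell_i)_{ab}$ defines a $\gamma$-task. Its chi-square divergence from the uniform distribution is at most $2k\gamma^2$, so success requires $N\ge1/(36k\gamma^2)$. □

**Discussion:** The two tasks place opposite demands on a rule. To detect a few unanimous queries among many noisy ones, it must tie most pairs on the noisy queries. To detect a weak signal spread over all queries, it must separate many pairs. Lemma 1 limits the signal that each separated pair can carry, and circular aggregation balances the two demands.

## 5 OTHER COMPARISONS AND LOSSES

### 5.1 Models That Differ by More Than One Swap

The variance savings of our rules extend to every pair of models.

**Proposition 3.** *Let the labels be uniform, let $g\ge3$, and consider a safe rule that commutes in distribution with permutations of the products. For every antisymmetric $D$,*
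$$\operatorname{Var}\langle S(y),D\rangle/c^2\le\tfrac92\,V\cdot\operatorname{Var}\langle S(\ell_1),D\rangle.$$
*For uniform binary labels and threshold aggregation, equality holds with $2$ in place of $9/2$.*

*Proof.* For any exchangeable vector $y$ with untied fraction $\nu$, write $S=S(y)$ and $\tau=\mathbb ES_{12}S_{13}$. Let $\pi$ be the probability that three given labels are distinct. The indicator of this event is $(S_{12}+S_{23}+S_{31})^2$, so $\pi=3\nu-6\tau$. Since $0\le\pi\le\nu$, we have $\nu/3\le\tau\le\nu/2$. Entries on disjoint pairs are uncorrelated, as is seen by exchanging the two products of one pair. Expanding the square gives
$$\mathbb E\langle S,D\rangle^2=\frac\pi3\langle D,D\rangle+\tau\sum_a\Big(\sum_bD_{ab}\Big)^2.\tag{8}$$
For $\ell_1$ with $g\ge3$, both $\pi$ and $\tau$ are at least $2/9$. For the output of the rule, both are at most $\nu=c^2V$. For binary vectors $\pi=0$ and $\tau=\nu/2$, and $\ell_1$ has untied fraction $1/2$. □

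### 5.2 Pairwise Cross-Entropy

Let models now assign arbitrary score vectors $s\in\mathbb R^n$, and consider the RankNet loss [2]
$$L(y,s)=\sum_{y(a)>y(b)}\log(1+e^{s_b-s_a}).$$
Safety for this loss fixes the probability of ties up to scale. As a result, even binary labels allow only a constant saving.

**Proposition 4.** *A rule that is safe for $L$ has weights $\alpha$ and a scale $c\in(0,1]$ such that its expected loss differences are $c$ times those of the weighted loss. Suppose that the law of $X$ is invariant under permutations of the products. Then every score vector has a rearrangement $s$ for which $\operatorname{Var}(L(y,-s)-L(y,s))/c^2$ is at least $2/3$ of its value under stochastic aggregation with weights $\alpha$.*

*Proof.* The separation argument in Appendix A.1 uses only that costs add over queries and that the two compared models can be exchanged. Applied to $L$, it gives $\alpha$ and $c>0$ such that $\mathbb E[L(y,s)\mid X]-c\sum_i\alpha_iL(\ell_i,s)$ does not depend on $s$. Taking $\partial^2/\partial s_a\partial s_b$ at $s=0$ gives
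$$\mathbb E\big[|S(y)_{ab}|\mid X\big]=c\sum_i\alpha_i|S(\ell_i)_{ab}|.$$
Thus $c\le1$ and $\nu=c\nu_0$, where $\nu_0$ is the untied fraction of stochastic aggregation.

We have $L(y,-s)-L(y,s)=\langle S(y),D\rangle$ with $D_{ab}=s_a-s_b$. By the invariance of $X$, this has mean zero for every rearrangement. Moreover, $\sum_a(\sum_bD_{ab})^2=n\langle D,D\rangle$. Apply (8) to a uniformly permuted copy of $y$. The variance, averaged over rearrangements, is
$$(\nu+(n-2)\tau)\langle D,D\rangle\ge c\nu_0n\langle D,D\rangle/3.$$
For stochastic aggregation the variance is the same for all rearrangements, and (8) bounds it by $\nu_0n\langle D,D\rangle/2$. Dividing the first quantity by $c^2$ proves the claim. □

## 6 SUMMARY

We determined how far stochastic label aggregation can be improved for the pairwise misordering loss under independent label noise. With uniform labels and equal weights, its variance overhead $k$ can be reduced to order $\sqrt k$ for binary labels, and to order $\sqrt{k\min\{n,k\}}$ for graded labels. No safe pointwise rule improves it at all in the graded case. On the selection problem of Theorem 3, the same rates are optimal even among rules that are not safe.

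The constants in Theorems 2 and 3 are not optimized, and the bound for circular aggregation gives a saving only when $k$ is much larger than $n$. For few objectives, the exact statements in Proposition 2 and Theorem 1 are the informative ones. We leave open the corresponding questions for NDCG-weighted losses and for rules that output several label vectors per query.

## A APPENDIX

We use two standard facts. Say that $Z$ is $\sigma$-subgaussian if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By Hoeffding's lemma, a sum of independent terms in $[-w_i,w_i]$ is $\|w\|_2$-subgaussian after centering. Integrating against a Gaussian $\lambda$ shows that a $\sigma$-subgaussian variable satisfies
$$\mathbb Ee^{tZ^2/(2\sigma^2)}\le(1-t)^{-1/2}\qquad(0\le t<1).\tag{9}$$

### A.1 Proof of Proposition 1

If (3) holds, a minimizer of the expected aggregated cost also minimizes the weighted cost. No mixed model can then be strictly better on every objective.

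Conversely, suppose that the rule is safe. Each table and ordered pair defines a vector of loss differences
$$z=\big(\mathbb E[S(y)_{ab}\mid X],\,S(\ell_1)_{ab},\dots,S(\ell_k)_{ab}\big)\in\mathbb R^{k+1}.$$
The set of these vectors is closed under negation. By using distinct queries, every integer combination of them can therefore be realized as the total loss of a model $M'$ minus that of a model $M$.

Their span does not meet the open cone $\{z_0<0,\ z_1,\dots,z_k>0\}$. Otherwise, rational approximation and scaling would give an integer combination in the cone. In the family $\{M,M'\}$, the unique minimizer would then be $M'$, although $M$ is better on every objective.

Separating the span from the cone gives $\lambda_0,\dots,\lambda_k\ge0$, not all zero, such that $\lambda_0z_0=\sum_{i\ge1}\lambda_iz_i$ on the span. A table with identical, nonconstant label vectors gives a vector with $z_1=\dots=z_k\ne0$, which excludes $\lambda_0=0$. The sum $\sum_{i\ge1}\lambda_i$ is also positive, since otherwise all models, including dominated ones, would be minimizers.

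Put $c=\sum_{i\ge1}\lambda_i/\lambda_0$ and $\alpha_i=\lambda_i/(c\lambda_0)$. Then (3) holds. A unanimous pair has $W_{ab}=1$, so $c\le1$. □

### A.2 Proof of Lemma 1

**First stage: construction.** Write $\kappa=\kappa_1+\kappa_2$ for the two terms in its definition. If $\kappa_1\ge\kappa_2$, let $\beta_i=\mathbf 1[i\le n]$. Otherwise let $\beta_i=\mathbf 1[i>n]\,n\alpha_i/\kappa_2$. Since $n\alpha_i\le\kappa_1$ for $i>n$, in both cases
$$0\le\beta_i\le1,\qquad\|\beta\|_2^2\le n,\qquad\theta:=\sum_i\alpha_i\beta_i\ge\kappa/2\ge\|\alpha\|_2/2.$$

Let $\Phi_i,\Psi_i\in\{\pm1\}^n$, for $i\le k$, be independent uniform vectors. Let $\mu_{ia}$ be the law of $\ell_i(a)$. Given the signs, draw the labels independently, with $\ell_i(a)$ distributed as
$$\mu_{ia}+\frac p2\Big(\Phi_i(a)(\omega_2-\omega_1)+\Psi_i(a)(\omega_1-\omega_0)\Big).$$
These are probability distributions, and averaging over the signs recovers the law of $X$.

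The integral of $\operatorname{sgn}(x-x')$ against $(\omega_2-\omega_1)\otimes(\omega_1-\omega_0)$ is $1-1-0+1=1$. This is where the third grade is needed. With $K^i=\Phi_i\Psi_i^\top-\Psi_i\Phi_i^\top$, it follows that
$$\mathbb E[S(\ell_i)\mid\Phi,\Psi]=\frac{p^2}4K^i+(\text{terms that do not involve both }\Phi\text{ and }\Psi).\tag{10}$$

Let $P$ be the orthogonal projection onto the vectors with coordinate sum zero, and put
$$T=\sum_i\beta_iPK^iP,\qquad T(A,B)=\sum_{a\in A,\,b\in B}T_{ab}.$$
The matrix $T$ is antisymmetric and has zero row sums. Let $\mathcal E$ be the event that
$$|T(A,B)|\le57\,n^{3/4}s^{5/4}\quad\text{for all }s\in\{1,\dots,n\}\text{ and all }|A|,|B|\le s.\tag{11}$$
Define $H=\mathbb E[T\mathbf 1_{\mathcal E}\mid X]$, with $H=0$ on tables of probability zero. Property 3 follows from $|T_{ab}|\le8\|\beta\|_1\le8\sqrt{k\min\{n,k\}}$.

**Second stage: $\mathcal E$ is likely.** For vectors $x,x'$ of norm at most one, let $F(x,x')=\sum_i\beta_i(\Phi_i\cdot x)(\Psi_i\cdot x')$. Average first over $\Psi$ and then apply (9). For $|\lambda|\le1/2$, this gives
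$$\mathbb Ee^{\lambda F}\le\prod_i(1-\lambda^2\beta_i^2)^{-1/2}\le e^{\lambda^2n}.$$
Put $e_s=s\ln(en/s)\in[s,n]$. Choosing $|\lambda|=\frac12\sqrt{e_s/n}$ yields
$$\Pr\big[|F|>20\sqrt{ne_s}\big]\le2e^{-9.75e_s}.$$

There are at most $e^{e_s}$ sets of size at most $s$. For each, let $x_A=P\mathbf 1_A/\sqrt s$, so that $T(A,B)=s\,(F(x_A,x_B)-F(x_B,x_A))$. By a union bound, the inequalities $|T(A,B)|\le40s\sqrt{ne_s}$ all hold except with probability at most $\sum_{s\ge1}2e^{-7.75s}<1/400$. They imply (11), because $\ln(ez)\le2\sqrt z$ for $z\ge1$. Hence $\Pr[\mathcal E^c]<1/400$.

**Third stage: property 1.** Assume (11). Consider first a linearly ordered set of $m'\ge2$ products, with $2^{j_0}<m'\le2^{j_0+1}$. Split its positions dyadically. Each pair of products is separated at exactly one split. For $0\le j\le j_0$, there are at most $2^{j_0-j}$ splits at the level where both parts have size at most $2^j$. The sum of $T_{ab}$ over pairs with $a$ above $b$ is therefore at most
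$$57n^{3/4}\sum_{j=0}^{j_0}2^{j_0-j}2^{5j/4}\le\frac{57\,n^{3/4}(m')^{5/4}}{1-2^{-1/4}}\le360\,nm'$$
in absolute value. The same bound holds for an order with ties, by averaging two opposite ways of breaking them.

Now let $J$ be a largest tie class of $y$. Let $A_+$ and $A_-$ be the sets of products above and below it, and put $m=|A_+|+|A_-|$. Pairs within $A_+$ or within $A_-$ contribute at most $360nm$ in absolute value to $\langle S(y),T\rangle$. Since $T$ is antisymmetric with zero row sums, the other pairs contribute
$$T(A_+,J)+T(A_+,A_-)+T(J,A_-)=-T(A_+,A_-),$$
which is at most $57nm$ in absolute value. By (1), $|\langle S(y),T\rangle|\le417nm\le840\,u(y)$. The bound passes to $H$ by averaging.

**Fourth stage: property 2.** The matrix $T\mathbf 1_{\mathcal E}$ changes sign when either $\Phi$ or $\Psi$ is negated. By (10),
$$\mathbb E\langle W,H\rangle=\frac{p^2}4\,\mathbb E[Y\mathbf 1_{\mathcal E}],\qquad Y=\sum_{i,j}\alpha_i\beta_jU_{ij},$$
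where the Binet–Cauchy identity gives
$$U_{ij}=\langle K^i,PK^jP\rangle=(\Phi_i^\top P\Phi_j)(\Psi_i^\top P\Psi_j)-(\Phi_i^\top P\Psi_j)(\Psi_i^\top P\Phi_j).$$

Put $d=(n-1)(n-2)$. On the diagonal, $0\le U_{ii}\le n^2\le4.5d$ and $\mathbb EU_{ii}=(n-1)^2-(n-1)=d$.

For $i\ne j$, the variable $U_{ij}=U_{ji}$ changes sign when $\Phi_i$ is negated. These variables are therefore centered, and they are orthogonal for distinct unordered pairs. Expanding the square gives $\mathbb EU_{ij}^2=2(\operatorname{tr}P^2)^2-2\operatorname{tr}P^4=2d$. Hence the off-diagonal part of $Y$ has second moment
$$2d\sum_{i<j}(\alpha_i\beta_j+\alpha_j\beta_i)^2\le4d\|\alpha\|_2^2\|\beta\|_2^2\le16dn\theta^2\le24d^2\theta^2.$$

Thus $\mathbb EY=d\theta$ and $(\mathbb EY^2)^{1/2}\le(4.5+\sqrt{24})\,d\theta\le10d\theta$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge d\theta-\frac{10d\theta}{20}\ge\frac{d\kappa}4\ge\frac\kappa6\binom n2.$$
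This proves property 2. □

### A.3 Proof of Theorem 2(b)

**First stage: safety.** Consider the basic form. If $Q>1$, then (3) holds with $c=1$ by the definition of stochastic aggregation. Suppose that $Q\le1$. The first action contributes $(v_a-v_b)/2$ to $\mathbb E[S(y)_{ab}\mid X]$.

For the second action, expanding the product gives $\mathbb E[\eta_a\epsilon_b]=R_{ab}/(\sqrt e\rho)$. If the corner of $a$ immediately follows that of $b$ counterclockwise, the expected sign over the starting corner is $3/4-1/4=1/2$. If the corners are equal or opposite, it is zero. In all cases,
$$\mathbb E[S(y)_{ab}\mid\epsilon,\eta]=(\eta_a\epsilon_b-\eta_b\epsilon_a)/4.$$
The second action therefore contributes $(R_{ab}-R_{ba})/2=W_{ab}-(v_a-v_b)/2$. The two contributions sum to $W_{ab}$. By linearity, the full rule also satisfies (3) with $c=1$.

**Second stage: noise.** Let the labels be i.i.d. and put $\sigma=\|\alpha\|_2$. Given $X$, the basic form returns a nonconstant vector with probability at most $Q$, so $\nu\le\mathbb EQ$. Since $\mathbb EW_{ab}^2\le\sigma^2$, we have
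$$\mathbb E\Delta/2\le\mathbb E\|v\|_2\le\sqrt n\,\sigma.$$

To bound $\rho$, fix $a$. Let $\xi_a$ be the conditional mean of $W_{ab}$ given the labels of $a$, which is the same for all $b\ne a$. The variable $\xi_a$ is centered and $\sigma$-subgaussian. Given the labels of $a$, the variables $W_{ab}-\xi_a$, for $b\ne a$, are independent and $\sigma$-subgaussian. Since $v_a$ is the mean of row $a$,
$$\sum_bR_{ab}^2\le\xi_a^2+\sum_{b\ne a}(W_{ab}-\xi_a)^2.$$
By (9), $\mathbb E\exp\big(\sum_bR_{ab}^2/(4\sigma^2)\big)\le2^{n/2}$. Summing over $a$ and applying Jensen's inequality gives
$$\mathbb E\rho^2\le4\sigma^2\ln(n2^{n/2})\le3n\sigma^2.$$
Hence $\mathbb EQ\le(1+2\sqrt{3e})\sqrt n\,\sigma\le7\sqrt n\,\sigma$.

The full rule copies one of the first $n$ objectives with probability $\kappa_1$. With probability $1-\kappa_1$, it applies the basic form to the remaining weights divided by $1-\kappa_1$. Its untied fraction is therefore at most $\kappa_1+7\kappa_2\le7\kappa$. □
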